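# Model Averaging and Efficient Index Estimation for Varying-Coefficient Single-Index Models with Proportionally Many Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract** The varying-coefficient single-index model (VCSIM) is studied when the number $p$ of coefficient functions is proportional to the sample size $n$. The model is assumed to be correctly specified, with smooth coefficients, Gaussian errors, a fixed number of continuous index variables, and standard Gaussian regressors independent of those variables. No sparsity is assumed, and $p$ may exceed $n$. Although the coefficient functions cannot be estimated consistently, the index remains estimable at the root-$n$ rate. We find its exact efficiency bound, which is strictly larger than the classical bound, and construct an estimator that attains it. We also find the exact asymptotic minimax prediction loss and attain it by averaging least squares VCSIM fits. A single least squares fit of bounded roughness cannot attain this loss, however it is selected. Minimaxity refers to shrinking neighborhoods that are invariant under rotations of the regressors.

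**Keywords** Asymptotic optimality, model averaging, proportional asymptotics, semiparametric efficiency, varying-coefficient single-index model.

## 1 Introduction

In the VCSIM of Xia and Li [1], the coefficients of $p$ regressors are unknown functions of one linear index. For fixed $p$, efficient estimation of the index is well understood [2]. The model is also used for gene–environment interaction [3], where a few exposures may modify the small effects of very many variants [4]. In such problems $p$ is not small relative to $n$.

Model averaging (MA) is a natural response to uncertainty about which regressors to keep. Following Hansen [5], Liu, et al. [6] proved that Mallows weights for VCSIM are asymptotically as good as the best weights on the same candidates. They kept the dimensions fixed and left their growth as an open problem. For single-index models without varying coefficients, Zou, et al. [7] allow the index dimension to grow more slowly than $\sqrt n$. For linear candidates, Peng [8] studies all-subset averaging, and Peng and Yang [9] study when averaging improves on selection. The benchmark in [6] is the best average of a given list. It does not tell us how well a VCSIM with many regressors can be fitted by any method, or whether averaging reaches that limit.

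High-dimensional theory for varying coefficients has mainly relied on sparsity or low rank [10, 11]. For dense models of proportional dimension, inference methods exist for single-index models [12] and generalized linear models [13]. Dicker [14] found the exact minimax risk of the Gaussian linear model, which is the case of constant coefficients. We know of no exact minimax loss or efficiency bound for VCSIM in this regime.

This paper makes three contributions. All assume $n/p\to\alpha\in(0,\infty)$, a correctly specified smooth model, a Gaussian design and Gaussian errors, and a fixed index dimension (Conditions 1–3).

First, we derive the efficiency bound for the index and attain it. The bound contains a term with no classical counterpart: the part of the signal that cannot be learned acts as heteroscedastic noise, and its variance carries information about the index. Our estimator needs no smoothness of the design density.

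Second, we give an MA estimator that is asymptotically minimax among all predictors, including those that are told the index.

Third, we show that selecting a single least squares fit of bounded roughness loses a nonvanishing amount.

Several ideas are borrowed. Rotation invariance has been used to justify Gaussian random-effects calculations in linear, panel and instrumental variable models [14–17]. Kerin and Marchini [4] use random effects to fit an index that enters linearly. The representation of ridge regression as an average of subset regressions goes back to Leamer and Chamberlain [18]; see also [19]. We also use local differencing in the spirit of [20], the resolvent method of [21], and Le Cam's discretization of a preliminary estimator. The difficulty specific to VCSIM is that invariance leaves an infinite-dimensional nuisance parameter, which is evaluated at the unknown index.

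Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Model Setup and Model Averaging Frame

We observe independent copies of
$$y_i=x_i^\top g(z_i^\top\beta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $x_i\in\mathbb R^p$, $z_i\in\mathbb R^q$, $\|z_i\|\le1$, $\|\beta\|=1$ and $g:[-1,1]\to\mathbb R^p$. Let $X$ have rows $x_i^\top$, and put $G=XX^\top/p$. Matrix norms are operator norms, $\circ$ between matrices is the entrywise product, and $B^+$ is the Moore–Penrose inverse of $B$.

We regard each $\mathbb R^r$ as a subspace of $\ell^2$. For a curve $f:[-1,1]\to\ell^2$, define its Sobolev norm and Gram kernel by
$$\|f\|_{\mathcal G}^2=\sum_{k=0}^3\int_{-1}^1\|f^{(k)}(t)\|^2dt,\qquad K_f(t,t')=f(t)^\top f(t').$$
Let $\mathcal G_r(M)$ be the set of curves in $\mathbb R^r$ with $\|f\|_{\mathcal G}\le M$. We suppose that $g\in\mathcal G_p(M)$ for a known $M$. The loss of a predictor $\check\mu$ is
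$$L_n(\check\mu)=\mathbb E_{x,z}\{\check\mu(x,z)-x^\top g(z^\top\beta)\}^2,$$
where the expectation is over a new draw $(x,z)$ only.

The procedure has three steps: a preliminary fit, a refinement of the index, and averaging.

### 2.1 Preliminary Estimation

Let $n_0=\lceil n^{3/4}\rceil$ and choose any integers $r=r_n\to\infty$. Let $(\tilde\beta,\tilde f)$ be a measurable minimizer of
$$\sum_{1\le i\ne j\le n_0}\{y_iy_jx_i^\top x_j-K_f(z_i^\top b,z_j^\top b)\}^2\tag{2.2}$$
over unit vectors $b$ with nonnegative first component and over $f\in\mathcal G_r(M)$. Put
$$\tilde\sigma^2=\max\Big[n^{-1},\ n_0^{-1}\sum_{i\le n_0}\{y_i^2-\|\tilde f(z_i^\top\tilde\beta)\|^2\}\Big].$$
This step estimates the kernel $K_g$. It does not estimate $g$.

### 2.2 Estimating the Index

This step uses the remaining $n-n_0$ observations. Since $n_0=o(n)$, we continue to write $n$ for their number here and in the corresponding proofs.

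For a curve $f$, a level $\tau>0$, points $u_i\in[-1,1]$ and $d,e\in\mathbb R^n$, define
$$V=\tau^2I+G\circ[f(u_i)^\top f(u_j)],\qquad H=G\circ[f'(u_i)^\top f(u_j)],\tag{2.3}$$
$$\dot V_d=\operatorname{diag}(d)H+H^\top\operatorname{diag}(d),$$
$$S(d)=\frac{y^\top V^{-1}\dot V_dV^{-1}y-\operatorname{tr}(V^{-1}\dot V_d)}{2n},\qquad \mathcal F(d,e)=\frac{\operatorname{tr}(V^{-1}\dot V_dV^{-1}\dot V_e)}{2n}.\tag{2.4}$$
These are the normalized score and information for $(u_1,\dots,u_n)$ in the working model $y\sim N(0,V)$.

Divide $[-1,1]$ into $N_n=\lceil n^{2/3}\rceil$ equal bins. Given a unit vector $b$, assign observation $i$ to the bin containing $z_i^\top b$. Let $u_i$ be the midpoint of that bin, and $\bar z_i$ the average of the $z_j$ assigned to it. Let $a=a(b)$ be the matrix with rows $a_i^\top=(z_i-\bar z_i)^\top$. With $(f,\tau)=(\tilde f,\tilde\sigma)$, define a vector $S_n(b)$ and a matrix $\mathcal I_n(b)$ by
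$$c^\top S_n(b)=S(ac),\qquad c^\top\mathcal I_n(b)c'=\mathcal F(ac,ac'),\qquad c,c'\in\mathbb R^q.$$

Let $\mathcal B_n$ be a maximal $n^{-1/2}$-separated subset of the unit sphere, and let $b^{(0)}$ be a point of $\mathcal B_n$ nearest to $\tilde\beta$. Put
$$\Pi=I-b^{(0)}b^{(0)\top},\qquad \Gamma=\{\Pi\,\mathcal I_n(b^{(0)})\,\Pi\}^+,\qquad \mathcal M(b)=\frac{b+\Gamma S_n(b)}{\|b+\Gamma S_n(b)\|},$$
with $\mathcal M(b)=b$ if the denominator vanishes. Let $b^{(k+1)}$ be a point of $\mathcal B_n$ nearest to $\mathcal M(b^{(k)})$. The index estimator is
$$\hat\beta=\mathcal M(b^{(k_n)}),\qquad k_n=\lceil\log_2n\rceil.$$

### 2.3 Candidate Models and Weight Choice

This step uses all observations. Let $\Phi$ be the $n\times pr$ matrix with entry $p^{-1/2}x_{ij}\tilde f_k(z_i^\top\hat\beta)$ in row $i$ and column $(j,k)$.

Each subset $s$ of the columns defines a candidate VCSIM, in which $g_j$ is a linear combination of the $\tilde f_k$ with $(j,k)\in s$. Let $\hat\mu_{(s)}$ be its least squares predictor. We use the weights
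$$\hat w_s=\frac{\det(\tilde\sigma^{-2}\Phi_s^\top\Phi_s)}{\det(I+\tilde\sigma^{-2}\Phi^\top\Phi)},\qquad \hat\mu(\hat w)=\sum_s\hat w_s\hat\mu_{(s)}.$$
The empty model predicts zero and has determinant one. The weights are nonnegative and sum to one. Although there are $2^{pr}$ candidates, their average requires only one linear system:
$$\hat\mu(\hat w)(x,z)=x^\top\hat g(z^\top\hat\beta),\qquad \hat g(t)=p^{-1}X^\top\operatorname{diag}\{K_f(t,u_i)\}V^{-1}y.\tag{2.5}$$
Here $(f,\tau,u_i)=(\tilde f,\tilde\sigma,z_i^\top\hat\beta)$. These facts are verified in the proof of Theorem 3.2.

## 3 Asymptotic Optimality

All limits are taken as $n\to\infty$.

**Condition 1** The variables $x_i\sim N(0,I_p)$, $\varepsilon_i\sim N(0,\sigma^2)$ and $z_i$ are independent. The level $\sigma>0$ is fixed and unknown, and $n/p\to\alpha\in(0,\infty)$.

The assumption on $x_i$ is that of [14]. A known nonsingular covariance matrix reduces to this case by a linear transformation.

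**Condition 2** The dimension $q\ge2$ is fixed. The vector $z$ has a fixed unknown density, which is positive almost everywhere on a convex body $\mathcal Z$ in the unit ball and zero elsewhere.

The density need not be continuous or bounded.

**Condition 3** We have $\beta=\beta_n\to\beta_0$, where $\beta_0$ has positive first component. The curves $g=g_n\in\mathcal G_p(M)$ satisfy $\|K_{g_n}-K_\phi\|_\infty\to0$ for some $\phi:[-1,1]\to\ell^2$ with $\|\phi\|_{\mathcal G}<M$. The curve $\phi$ is not constant on $\mathcal T=\{z^\top\beta_0:z\in\mathcal Z\}$.

The curves $g_n$ are deterministic, and their orientation in $\mathbb R^p$ is arbitrary. Nonconstancy is needed to identify the index.

Write $T=z^\top\beta_0$. Define a function $v\ge\sigma^2$ and an operator $A$ on $\ell^2$ by
$$v(t)=\sigma^2+\phi(t)^\top A\phi(t),\qquad A=\Big\{I+\alpha\,\mathbb E\frac{\phi(T)\phi(T)^\top}{v(T)}\Big\}^{-1}.\tag{3.1}$$
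Lemma A.1 shows that this system has a unique solution. Put
$$\iota(t)=\frac{\phi'(t)^\top(I-A)\phi'(t)}{v(t)}+\frac{v'(t)^2}{2v(t)^2},\tag{3.2}$$
$$\mathcal I=\mathbb E\{\iota(T)\operatorname{Cov}(z\mid T)\},\qquad \mathcal R=\mathbb Ev(T)-\sigma^2.$$
The same lemma shows that $\mathcal R>0$ and that $\mathcal I$ is positive definite on $\beta_0^\perp$.

Fix any $\delta_n\to0$ with $\sqrt n\delta_n\to\infty$, and let
$$\Theta_n=\{(\beta,g):\|\beta\|=1,\ \|\beta-\beta_0\|\le\delta_n,\ g\in\mathcal G_p(M),\ \|K_g-K_\phi\|_\infty\le\delta_n\}.$$
This set is invariant under rotations of $g$, so it expresses the absence of any known sparsity or ordering. Every sequence in $\Theta_n$ satisfies Condition 3. The convergence statements below are therefore uniform over $\Theta_n$.

**Theorem 3.1** *Suppose that Conditions 1–3 hold.*

(i) *We have $\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,\mathcal I^+)$ and $\Gamma\xrightarrow{P}\mathcal I^+$.*

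(ii) *Let $l\ge0$ be bounded and continuous, with convex symmetric sublevel sets. Every sequence of estimators $\check\beta$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\Theta_n}\ \mathbb E\,l\{\sqrt n(\check\beta-\beta)\}\ \ge\ \mathbb E\,l\{N(0,\mathcal I^+)\}.$$

Thus $\hat\beta$ is locally asymptotically minimax, and $\Gamma/n$ supplies its standard errors. The first term of (3.2) comes from the part of the regression that can be learned from the other observations. The second comes from the variance of the part that cannot.

**Theorem 3.2** *Suppose that Conditions 1–3 hold.*

(i) *We have $L_n\{\hat\mu(\hat w)\}/\mathcal R\xrightarrow{P}1$.*

(ii) *For every $\epsilon>0$, every sequence of predictors $\check\mu$ satisfies*
$$\inf_{\Theta_n}\Pr\{L_n(\check\mu)\le\mathcal R-\epsilon\}\to0.$$
*This remains true if the predictor is given $\beta$, $\sigma$, $\phi$ and the law of $z$.*

No other list of candidates or choice of weights can therefore improve on $\hat\mu(\hat w)$ in this minimax sense.

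To compare averaging with selection, call $\check\mu(x,z)=x^\top\check g(z^\top\check\beta)$, with $\|\check\beta\|=1$, a *selected least squares fit* if
$$\sum_{i=1}^n\check\mu(x_i,z_i)\{y_i-\check\mu(x_i,z_i)\}=0.\tag{3.3}$$
Least squares over any linear space of curves satisfies (3.3). The index, the variables and the basis functions may all be chosen from the data in any way.

**Theorem 3.3** *Suppose that Conditions 1–3 hold. For every $M'<\infty$ there is $c>0$ such that every sequence of selected least squares fits satisfies*
$$\inf_{\Theta_n}\Pr\{L_n(\check\mu)\le\mathcal R+c,\ \|\check g\|_{\mathcal G}\le M'\}\to0.$$

For polynomial bases of bounded degree the restriction on $\|\check g\|_{\mathcal G}$ can be dropped. Indeed, the Gram matrix of the monomials in $z^\top b$ is positive definite uniformly over unit $b$, so bounded loss implies bounded norm.

## 4 Examples and Comparison with Fixed Dimension

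For fixed $p$, the classical information has $\|\phi'\|^2/\sigma^2$ in place of $\iota$. The Cauchy–Schwarz inequality gives $v'^2\le4(v-\sigma^2)\phi'^\top A\phi'$. Since $v^2\ge4\sigma^2(v-\sigma^2)$, it follows that
$$\iota\le\frac{\|\phi'\|^2}{\sigma^2}-\frac{\phi'^\top A\phi'}{2\sigma^2}.$$
So information is strictly lost in every direction of $\beta_0^\perp$, for every finite $\alpha$.

As $\alpha\to\infty$, $A$ tends strongly to zero on the closed span of $\phi(\mathcal T)$, and the classical formula returns. As $\alpha\to0$, $A\to I$ and
$$\iota\to\frac{2(\phi^\top\phi')^2}{(\sigma^2+\|\phi\|^2)^2}.$$
Hence, if $\|\phi\|$ varies on $\mathcal T$, the efficiency bound stays bounded however large the limit of $p/n$ is.

**Example 1** In the simulation of [6], all coefficient functions are multiples of one function. For such models $\phi$ can be taken to be scalar, and (3.1) reduces to
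$$\frac1A=1+\alpha\,\mathbb E\frac{\phi(T)^2}{\sigma^2+A\phi(T)^2}.$$
Then $\mathcal R=A\,\mathbb E\phi(T)^2$ and $\iota=\phi'^2\{(1-A)/v+2A^2\phi^2/v^2\}$. For constant $\phi$, this expression for $\mathcal R$ is the minimax risk in [14].

**Example 2** Let $z$ be uniform on $[-1/2,1/2]^2$. Take $\beta_0=(1,0)^\top$, $\sigma=1$, $\alpha=3$ and $\phi(t)=(\cos2\pi t,\sin2\pi t)^\top$. Then $A=I_2/2$, $v=3/2$ and $\mathcal R=1/2$. The optimal asymptotic variance for the second component of the index is $9/\pi^2$, three times the classical value.

## 5 Conclusion

Under Conditions 1–3, the single system (3.1) determines both the best prediction loss and the best precision for the index. Model averaging attains the former, and selected least squares fits of bounded roughness do not. For the Gaussian VCSIM, this answers the question in [6] about a growing number of regressors when that number is proportional to $n$.

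The results do not contain the theorem of [6], which permits fixed designs and misspecification. An unknown regressor covariance, dependence between $x$ and $z$, and a growing index dimension are not treated here.

## References

[1] Xia Y and Li W K, On single-index coefficient regression models, *Journal of the American Statistical Association*, 1999, **94**: 1275–1285.

[2] Xue L and Wang Q, Empirical likelihood for single-index varying-coefficient models, *Bernoulli*, 2012, **18**: 836–856.

[3] Guan S, Zhao M, and Cui Y, Variable selection for single-index varying-coefficients models with applications to synergistic G×E interactions, *Electronic Journal of Statistics*, 2023, **17**: 823–857.

[4] Kerin M and Marchini J, Inferring gene-by-environment interactions with a Bayesian whole-genome regression model, *American Journal of Human Genetics*, 2020, **107**: 698–713.

[5] Hansen B E, Least squares model averaging, *Econometrica*, 2007, **75**: 1175–1189.

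[6] Liu Y, Zou J, Zhao S, and Yang Q, Model averaging estimation for varying-coefficient single-index models, *Journal of Systems Science and Complexity*, 2022, **35**: 264–282.

[7] Zou J, Wang W, Zhang X, and Zou G, Optimal model averaging for single-index models with divergent dimensions, arXiv:2112.15100.

[8] Peng J, Mallows-type model averaging: Non-asymptotic analysis and all-subset combination, arXiv:2505.02637.

[9] Peng J and Yang Y, On improvability of model selection by model averaging, *Journal of Econometrics*, 2022, **229**: 246–262.

[10] Klopp O and Pensky M, Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study, *The Annals of Statistics*, 2015, **43**: 1273–1299.

[11] Na S, Yang Z, Wang Z, and Kolar M, High-dimensional varying index coefficient models via Stein's identity, arXiv:1810.07128.

[12] Sawaya K, Uematsu Y, and Imaizumi M, High-dimensional single-index models: Link estimation and marginal inference, arXiv:2404.17812.

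[13] Chen X, Liu L, and Mukherjee R, Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics, arXiv:2408.06103.

[14] Dicker L H, Ridge regression and asymptotic minimax estimation over spheres of growing dimension, *Bernoulli*, 2016, **22**: 1–37.

[15] Dicker L H and Erdogdu M A, Maximum likelihood for variance estimation in high-dimensional linear models, *Proceedings of AISTATS*, 2016.

[16] Chamberlain G and Moreira M J, Decision theory applied to a linear panel data model, *Econometrica*, 2009, **77**: 107–133.

[17] Kolesár M, Minimum distance approach to inference with many instruments, *Journal of Econometrics*, 2018, **204**: 86–100.

[18] Leamer E E and Chamberlain G, A Bayesian interpretation of pretesting, *Journal of the Royal Statistical Society, Series B*, 1976, **38**: 85–94.

[19] LeJeune D, Javadi H, and Baraniuk R G, The implicit regularization of ordinary least squares ensembles, *Proceedings of AISTATS*, 2020.

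[20] Yatchew A, An elementary estimator of the partial linear model, *Economics Letters*, 1997, **57**: 135–143.

[21] Silverstein J W and Bai Z D, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, *Journal of Multivariate Analysis*, 1995, **54**: 175–192.

[22] Pisier G, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Mathematics*, 1986, **1206**: 167–241.

[23] van der Vaart A W and Wellner J A, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

## Appendix

Constants $C$ do not depend on $n$. Write $T_i=z_i^\top\beta_0$ and $m(t)=\mathbb E(z\mid T=t)$, and let $\mathbf e_i$ denote coordinate vectors. A bound on $\|f\|_{\mathcal G}$ gives uniform bounds on $f$, $f'$ and $f''$. We repeatedly use
$$\|B\circ[f_i^\top\bar f_j]\|\le\|B\|\max_i\|f_i\|\max_j\|\bar f_j\|.\tag{A.1}$$
This follows by evaluating $B\otimes I$ between the vectors $\sum_ic_i\mathbf e_i\otimes f_i$ and $\sum_jc_j'\mathbf e_j\otimes\bar f_j$.

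### Auxiliary Lemmas

For continuous $w\ge\sigma^2$, let $A_w$ be the second expression in (3.1) with $w$ in place of $v$. Put $\Psi w=\sigma^2+\phi^\top A_w\phi$.

**Lemma A.1** *The map $\Psi$ has a unique fixed point $v$. If $\|v_n-\Psi v_n\|_\infty\to0$, then $\|v_n-v\|_\infty\to0$. Moreover, $\mathcal R>0$, $\mathcal I\beta_0=0$, and $\mathcal I$ is positive definite on $\beta_0^\perp$.*

*Proof* Let $\rho(w,\bar w)=\sup_t\max(w/\bar w,\bar w/w)-1$. If $w\le c\bar w$ with $c\ge1$, then $A_w\preceq cA_{\bar w}$. Hence
$$\rho(\Psi w,\Psi\bar w)\le\kappa\rho(w,\bar w),\qquad \kappa=\frac{\sup\|\phi\|^2}{\sigma^2+\sup\|\phi\|^2}<1.$$
The iterates of $\Psi$ therefore converge uniformly to a unique fixed point. For the second claim, the $v_n$ are bounded and
$$1+\rho(v_n,v)\le\{1+o(1)\}\{1+\kappa\rho(v_n,v)\}.$$
This forces $\rho(v_n,v)\to0$.

Since $A$ is positive and invertible, $\mathcal R>0$. Clearly $\operatorname{Cov}(z\mid T)\beta_0=0$. The null space of $I-A$ is the orthogonal complement of $\phi(\mathcal T)$. For $t\in\mathcal T$, the vector $\phi'(t)$ lies in the closed span of $\phi(\mathcal T)$. Thus $\iota(T)>0$ whenever $\phi'(T)\ne0$, an event of positive probability. Finally, for nonzero $c\perp\beta_0$ the pair $(T,c^\top z)$ has a density, so $\operatorname{Var}(c^\top z\mid T)>0$ almost surely. ∎

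Let $W$ be a $p\times\infty$ array of independent standard normal variables, independent of everything else. Define the random curve
$$g^*(t)=p^{-1/2}W\phi(t).$$
If $y_i=x_i^\top g^*(u_i)+\varepsilon_i$, then given the design $y\sim N(0,V)$, with $(f,\tau)=(\phi,\sigma)$ in (2.3). The next lemma transfers calculations from $g^*$ to the deterministic curves $g_n$.

**Lemma A.2** (i) *Let $f_n$ and $\bar f_n$ have bounded $\mathcal G$-norms and take values both in $\ell^2$ or both in $\mathbb R^p$. Suppose $K_{f_n}-K_{\bar f_n}\to0$ uniformly on $J^2$, for a nondegenerate closed interval $J$. Then $U_nf_n-\bar f_n\to0$ in $C^1(J)$ for some orthogonal maps $U_n$.*

(ii) *We have $\|g^*\|_{\mathcal G}\xrightarrow{P}\|\phi\|_{\mathcal G}$, $\mathbb E\|g^*\|_{\mathcal G}^4\le C$ and $\|K_{g^*}-K_\phi\|_\infty=O_P(n^{-1/2})$.*

(iii) *Let $\Upsilon_n$ be real functionals that are invariant under orthogonal maps of $\mathbb R^p$. Suppose they are Lipschitz on $\mathcal G_p(M)$ in the $C^1$ norm, uniformly in $n$. Then $\Upsilon_n(g^*)-\Upsilon_n(g_n)\xrightarrow{P}0$.*

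*Proof* (i) Let the columns of $F$ and $\bar F$ be the values of the two curves at $k$ equally spaced points of $J$. For large $n$, polar decomposition gives $F=O(F^\top F)^{1/2}$ and $\bar F=\bar O(\bar F^\top\bar F)^{1/2}$, with isometries $O,\bar O$ defined on $\mathbb R^k$. Choose an orthogonal $U$ with $UO=\bar O$. Continuity of the matrix square root gives $\|UF-\bar F\|\to0$.

Now let $k\to\infty$ slowly. The bounded first derivatives give uniform convergence. The bounded second derivatives then give convergence in $C^1$.

(ii) The quantity $\|g^*\|_{\mathcal G}^2$ is an average of $p$ independent copies of a variable with mean $\|\phi\|_{\mathcal G}^2$ and finite variance. Likewise, $K_{g^*}-K_\phi$ is an average of $p$ independent, identically distributed, centered, square-integrable elements of the Hilbert space $H^1\otimes H^1$. This space embeds in $C([-1,1]^2)$.

(iii) By (i), $\Upsilon_n(g)-\Upsilon_n(g_n)\to0$ uniformly over $g\in\mathcal G_p(M)$ with $\|K_g-K_\phi\|_\infty\le n^{-1/4}$. By (ii), this set contains $g^*$ with probability tending to one. ∎

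**Lemma A.3** *In probability, $\tilde\beta\to\beta_0$, $\tilde\sigma\to\sigma$, and $K_{\tilde f}\to K_\phi$ uniformly on $\mathcal T^2$.*

*Proof* Condition on the $z_i$ and put $\theta_i=g(z_i^\top\beta)$. The vectors $y_ix_i$ are independent, with means $\theta_i$ and second moment matrices $(\sigma^2+\|\theta_i\|^2)I+2\theta_i\theta_i^\top$. For $i\ne j$, the variables
$$\eta_{ij}=y_iy_jx_i^\top x_j-\theta_i^\top\theta_j$$
are therefore centered, with variance $O(p)$. Two of them have covariance $O(1)$ if they share one index, and zero if they share none.

For bounded weights $c_{ij}$, the sum $n_0^{-2}\sum_{i\ne j}c_{ij}\eta_{ij}$ thus has variance $O(n_0^{-1}+pn_0^{-2})=O(n^{-1/2})$. It is a Gaussian polynomial of degree four, so by hypercontractivity each of its $L^k$ norms is $O(n^{-1/4})$.

For integers $k,k'$, apply this to
$$\zeta_{kk'}(b)=n_0^{-2}\sum_{i\ne j}\eta_{ij}\exp\{\mathrm i\pi(kz_i+k'z_j)^\top b/2\}$$
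and to its gradient. The embedding $W^{1,q+1}\subset L^\infty$ on the unit ball gives
$$\mathbb E\sup_b|\zeta_{kk'}(b)|\le C(1+|k|+|k'|)n^{-1/4}.$$
Each $f\in\mathcal G_r(M)$ has a 4-periodic extension whose Fourier coefficients have norms at most $C(1+|k|)^{-3}$. Summing over $k$ and $k'$, we obtain
$$\sup_{b,f}\Big|n_0^{-2}\sum_{i\ne j}\eta_{ij}K_f(z_i^\top b,z_j^\top b)\Big|\xrightarrow{P}0.$$

The functions $\{K_f(z^\top b,z'^\top b)-K_g(z^\top\beta,z'^\top\beta)\}^2$ are uniformly bounded and Lipschitz in $(z,z')$, so they obey a uniform law of large numbers. Compare the minimizer of (2.2) with $\beta_0$ and the first $r$ coordinates of $\phi$. This gives
$$\mathbb E_{z,z'}\{K_{\tilde f}(z^\top\tilde\beta,z'^\top\tilde\beta)-K_\phi(z^\top\beta_0,z'^\top\beta_0)\}^2\xrightarrow{P}0.$$

The pairs $(b,K_f)$ form a relatively compact set by the Arzelà–Ascoli theorem. It remains to identify a limit $(b,K)$ satisfying $K(z^\top b,z'^\top b)=K_\phi(z^\top\beta_0,z'^\top\beta_0)$ on $\mathcal Z^2$. For such a limit, $z^\top b=z'^\top b$ implies $\|\phi(z^\top\beta_0)-\phi(z'^\top\beta_0)\|^2=0$.

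If $b\ne\pm\beta_0$, differentiate at interior points of $\mathcal Z$ in a direction orthogonal to $b$ but not to $\beta_0$. This gives $\phi'=0$ on $\mathcal T$, a contradiction. The sign constraint then gives $b=\beta_0$, so $K=K_\phi$ on $\mathcal T^2$. The claim for $\tilde\sigma$ follows from the law of large numbers. ∎

Realize the index variables as the initial terms of one independent sequence. Call $(b_n)$ *admissible* if $b_n\in\mathcal B_n$ and $b_n\to\beta_0$.

**Lemma A.4** *Almost surely, every admissible sequence satisfies*
$$n^{-1}\sum_i\|a_i(b_n)-\{z_i-m(T_i)\}\|^2\to0.$$

*Proof* Let $\pi_b$ denote conditional expectation given the bin of $z^\top b$, and write $m_b(z)=\pi_bz$. Apply Hoeffding's inequality within each bin, conditionally on the bin labels. A union bound and the Borel–Cantelli lemma give, almost surely for large $n$,
$$\max_{b\in\mathcal B_n}n^{-1}\sum_i\|\bar z_i-m_b(z_i)\|^2\le CN_n\log n/n.$$
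The same tools show that $n^{-1}\sum_i\|m_b(z_i)-m(T_i)\|^2$ differs from its mean by $o(1)$, uniformly over $\mathcal B_n$. It remains to prove that $\pi_{b_n}z\to m(T)$ in $L^2$.

The oscillation of $T$ within a bin tends to zero. Approximating $m$ by continuous functions therefore gives $\pi_{b_n}m(T)\to m(T)$ in $L^2$.

Next write $\pi_{b_n}\{z-m(T)\}=\chi_n(z^\top b_n)$, where $\|\chi_n\|\le2$. Let $F(z)$ be $z-m(z^\top\beta_0)$ times the density of $z$. Choose orthogonal $O_n\to I$ with $O_n\beta_0=b_n$. Since $F$ integrates to zero against bounded functions of $z^\top\beta_0$,
$$\mathbb E\|\chi_n(z^\top b_n)\|^2=\int F(z)^\top\chi_n(z^\top b_n)\,dz=\int\{F(O_nz)-F(z)\}^\top\chi_n(z^\top\beta_0)\,dz.$$
This tends to zero because rotations act continuously on $L^1$. ∎

In the next three lemmas we fix a sequence $(z_i)$ for which Lemma A.4 holds. We also require that the empirical law of the $T_i$ converges to that of $T$, and that
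$$n^{-1}\sum_i\iota(T_i)\{z_i-m(T_i)\}\{z_i-m(T_i)\}^\top\to\mathcal I.\tag{A.2}$$
Almost every sequence qualifies. Limits in probability or in law obtained in this way also hold unconditionally.

Consider deterministic arrays $\omega=(\tau,(\theta_i,f_i,f_i')_{i\le n})$ in which $\tau$, $1/\tau$ and all vector norms are bounded by a constant. Let $|\omega-\bar\omega|$ be the largest distance between corresponding entries. Put $y_i=x_i^\top\theta_i+\varepsilon_i$. Define $S_\omega$ and $\mathcal F_\omega$ by (2.3)–(2.4), with $f_i,f_i'$ in place of $f(u_i),f'(u_i)$. By (A.1), $\dot V_d$ has Frobenius norm at most $C\|G\|\|d\|$. Hence
$$|\mathcal F_\omega(d,e)|\le C\|G\|^2\|d\|\|e\|/n.\tag{A.3}$$

**Lemma A.5** *Let $d,e$ have bounded entries, and let $F_\omega$ be either $S_\omega(d)$ or $\mathcal F_\omega(d,e)$. For every $k\ge2$,*
$$\|F_\omega-\mathbb EF_\omega\|_{L^k}\le C_kn^{-1/2},$$
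$$\mathbb E|F_\omega-F_{\bar\omega}|\le C|\omega-\bar\omega|,\qquad \operatorname{Var}(F_\omega-F_{\bar\omega})\le C|\omega-\bar\omega|^2/n.$$
*If the entries of $\omega$ are constant within bins, then $\mathbb ES_\omega(ac)=0$.*

*Proof* Let $\partial$ be a derivative in a fixed unit direction of $\omega$. Let $D$ be a derivative in any Euclidean unit direction of $(X,\varepsilon)$. The variable
$$\Lambda=1+n^{-1/2}(\|X\|+\|y\|+\|\partial y\|)$$
has bounded moments of every order, and $\|DG\|\le C\Lambda n^{-1/2}$. By (A.1), each of $B=V,\ H,\ n^{-1/2}y$ satisfies
$$\|B\|+\|\partial B\|\le C\Lambda^2,\qquad \|DB\|+\|D\partial B\|\le C\Lambda n^{-1/2}.$$
Also $\|V^{-1}\|\le C$.

The statistic $F_\omega$ is a sum of normalized traces and quadratic forms in $n^{-1/2}y$. The matrices involved are products of $V^{-1}$, $H$, $H^\top$ and bounded diagonal matrices. The product rule therefore gives
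$$|\partial F|\le C\Lambda^C,\qquad \|\nabla F\|+\|\nabla\partial F\|\le C\Lambda^Cn^{-1/2},$$
where $\nabla$ is the gradient in $(X,\varepsilon)$. Apply the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^k}\le C_k\|\nabla F\|_{L^k}$ [22] to $F$ and $\partial F$. Integration along the segment from $\omega$ to $\bar\omega$ then proves the three bounds.

For the last claim, observations in the same bin are exchangeable. So $\mathbb ES_\omega(\mathbf e_i)$ is constant within each bin, while the $a_i$ sum to zero there. ∎

Now take $(f,\tau)=(\phi,\sigma)$ and deterministic $u_i$ with $\max_i|u_i-T_i|\to0$. On $\ell^2\otimes\mathbb R^p$, define
$$\xi_i=p^{-1/2}\phi(u_i)\otimes x_i,\qquad Q=\Big(I+\sigma^{-2}\sum_i\xi_i\xi_i^\top\Big)^{-1}.$$
Let $Q_i$ omit the $i$th summand, and put $v_{(i)}=\sigma^2+\xi_i^\top Q_i\xi_i$. Define the normalized partial trace by
$$\lambda^\top\operatorname{tr}_p(B)\lambda'=p^{-1}\sum_j(\lambda\otimes\mathbf e_j)^\top B(\lambda'\otimes\mathbf e_j).$$

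**Lemma A.6** (i) *Uniformly in $i$ and in unit vectors $\lambda,\lambda'$, both $\lambda^\top\operatorname{tr}_p(Q)\lambda'$ and $p^{-1}(\lambda\otimes x_i)^\top Q_i(\lambda'\otimes x_i)$ converge in $L^2$ to $\lambda^\top A\lambda'$.*

(ii) *With $(f,\tau)=(\phi,\sigma)$ and admissible $(b_n)$, we have $\mathcal I_n(b_n)\to\mathcal I$ in $L^2$.*

*Proof* (i) Put $\bar A_n=\mathbb E\operatorname{tr}_p(Q)$. The operator $Q_i-Q$ is positive, with rank and norm at most one. Hence $\|\operatorname{tr}_p(Q_i-Q)\|\le1/p$. By the Efron–Stein inequality, the first quantity has variance $O(1/n)$. Given $Q_i$, the second has mean $\lambda^\top\operatorname{tr}_p(Q_i)\lambda'$ and variance at most $2/p$. Thus both are within $O(n^{-1/2})$ of $\lambda^\top\bar A_n\lambda'$ in $L^2$.

The Sherman–Morrison formula gives $I=Q+\sum_iQ_i\xi_i\xi_i^\top/v_{(i)}$. Moreover,
$$\lambda^\top\operatorname{tr}_p(Q_i\xi_i\xi_i^\top)\lambda'=p^{-2}(\lambda\otimes x_i)^\top Q_i\{\phi(u_i)\otimes x_i\}\ \phi(u_i)^\top\lambda'.$$
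Take expectations and write $v_n=\sigma^2+\phi^\top\bar A_n\phi$. In operator norm,
$$I=\bar A_n\Big\{I+\frac1p\sum_i\frac{\phi(u_i)\phi(u_i)^\top}{v_n(u_i)}\Big\}+O(n^{-1/2}).$$
The maps $\phi\phi^\top/v_n$ are uniformly bounded and Lipschitz, so the expression in braces is $A_{v_n}^{-1}+o(1)$. Hence $\bar A_n-A_{v_n}\to0$, and $v_n-\Psi v_n\to0$ uniformly. Lemma A.1 gives $v_n\to v$, and so $\bar A_n\to A$.

(ii) Generate $y_i=x_i^\top g^*(u_i)+\varepsilon_i=\langle W,\xi_i\rangle+\varepsilon_i$. Then $\psi_i=nS(\mathbf e_i)$ is the exact score for $u_i$. The matrix $\Omega=\mathbb E\psi\psi^\top$ satisfies $d^\top\Omega e=n\mathbb E\mathcal F(d,e)$. By (A.3), $\|\Omega\|\le C$.

Given $X$, the law of the other responses does not involve $u_i$. Given these as well, $y_i$ is normal with mean $\langle\hat W_i,\xi_i\rangle$ and variance $v_{(i)}$. Here $\hat W_i$ is the posterior mean of $W$ without observation $i$, and its covariance given $X$ is $I-Q_i$. With $\xi_i'=p^{-1/2}\phi'(u_i)\otimes x_i$, the information formula for a normal law gives
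$$\mathbb E(\psi_i^2\mid X)=\frac{\xi_i'^\top(I-Q_i)\xi_i'}{v_{(i)}}+\frac{2(\xi_i'^\top Q_i\xi_i)^2}{v_{(i)}^2}.$$
By (i), $\Omega_{ii}=\iota(T_i)+o(1)$ uniformly in $i$.

The matrix $\Omega$ is invariant under permutations within bins. In a bin of size $k\ge2$, its off-diagonal entries thus have a common value. This value is $O(1/k)$, as is seen by evaluating $\Omega$ on the indicator of the bin. Because $ac$ sums to zero in each bin, the terms between different bins cancel. Therefore
$$\mathbb E\mathcal F(ac,ac)=n^{-1}\sum_i(a_i^\top c)^2\Omega_{ii}+O(N_n/n).$$
This tends to $c^\top\mathcal Ic$ by Lemma A.4 and (A.2). The variance tends to zero by Lemma A.5. ∎

We record one further fact. Suppose $y\sim N(0,V)$ given the design, $d$ has bounded entries, and $\mathcal F(d,d)\xrightarrow{P}\varsigma^2$. Then
$$\sqrt nS(d)\xrightarrow{d}N(0,\varsigma^2).\tag{A.4}$$
Indeed, conditionally $\sqrt nS(d)=\sum_k\lambda_k(\zeta_k^2-1)$ with independent standard normal $\zeta_k$. Here $2\sum_k\lambda_k^2=\mathcal F(d,d)$ and $\max_k|\lambda_k|\le C\|G\|/\sqrt n$, so Lyapunov's theorem applies.

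**Lemma A.7** *Let the data follow (2.1). Compute $S_n$ with deterministic $\tau_n\to\sigma$ and $f_n\in\mathcal G_r(M)$, where $K_{f_n}\to K_\phi$ uniformly on $\mathcal T^2$. Put $\Xi(b)=S_n(b)-\mathbb ES_n(b)$. For admissible $(b_n)$ and $(b_n')$:*

(a) $\mathbb ES_n(b_n)=\mathcal I(\beta-b_n)+o(\|\beta-b_n\|)+O(n^{-2/3})$;

(b) $\sqrt n\,\Xi(b_n)\xrightarrow{d}N(0,\mathcal I)$;

(c) $\sqrt n\{\Xi(b_n)-\Xi(b_n')\}\xrightarrow{P}0$.

*Proof* Rotating $f_n$ does not change $S_n$. By Lemma A.2(i), we may thus assume that $f_n-\phi$ and $f_n'-\phi'$ tend to zero uniformly over the points $u_i$. Fix $c\in\mathbb R^q$.

(a) Put $h=\beta-b_n$ and $\bar t_i=\bar z_i^\top\beta$. Since $|a_i^\top b_n|\le2/N_n$, Taylor's formula gives
$$g_n(z_i^\top\beta)=g_n(\bar t_i)+(a_i^\top h)g_n'(\bar t_i)+O(\|h\|^2+n^{-2/3}).$$
By Lemma A.5, deleting the remainder changes $\mathbb ES_n$ by the same order.

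Let $y_i^0=x_i^\top g_n(\bar t_i)+\varepsilon_i$ and $y_i^1=x_i^\top g_n'(\bar t_i)$. Expand (2.4) at $y=y^0+\operatorname{diag}(ah)y^1$. The term of order zero has mean exactly zero by Lemma A.5, because $\bar t_i$ is constant within bins. The quadratic term has mean $O(\|h\|^2)$. The linear term has mean
$$n^{-1}\mathbb E\{y^{1\top}\operatorname{diag}(ah)V^{-1}\dot V_{ac}V^{-1}y^0\}.\tag{A.5}$$

By (A.1), replacing $(f_n,\tau_n,\bar t_i)$ by $(\phi,\sigma,u_i)$ changes (A.5) by $o(\|h\|)$. For $h\ne0$, divide the result by $\|h\|$ and regard it as a functional of $g$. It is rotation invariant, because $XU$ has the same law and Gram matrix as $X$ for orthogonal $U$. It is also Lipschitz in $C^1$ on $\mathcal G_p(M)$, and bounded everywhere by $C(1+\|g\|_{\mathcal G}^2)$. By Lemma A.2(ii)–(iii), we may replace $g_n$ by $g^*$ at a further cost $o(\|h\|)$.

For $g^*$ we have $\mathbb E(y^0y^{1\top}\mid X)=H^\top$. Thus (A.5) becomes $\mathbb E\mathcal F(ac,ah)$, which is $c^\top\mathcal Ih+o(\|h\|)$ by Lemma A.6.

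(b) By Lemma A.5, up to $o_P(n^{-1/2})$ we may replace $c^\top\Xi(b_n)$ by $S_{\omega(g_n)}(ac)$, where
$$\omega(g)=\big(\sigma,(g(u_i),\phi(u_i),\phi'(u_i))_{i\le n}\big).$$
The statistic $S_{\omega(g)}(ac)$ has mean zero for every $g$. For bounded Lipschitz $\chi$, the variance bound in Lemma A.5 shows that $g\mapsto\mathbb E\chi\{\sqrt nS_{\omega(g)}(ac)\}$ satisfies Lemma A.2(iii). We may therefore replace $g_n$ by $g^*$. Now (A.4) and Lemma A.6 give the claim.

(c) Let $d=\{a(b_n)-a(b_n')\}c$. Its entries are bounded, and $\|d\|^2=o(n)$ by Lemma A.4. By Lemma A.5, we may compute both centered scores at the common array $\omega(g_n)$. It then suffices to show that $\Upsilon_n(g_n)\to0$, where $\Upsilon_n(g)$ is the standard deviation of $\sqrt nS_{\omega(g)}(d)$.

This functional satisfies Lemma A.2(iii), again by Lemma A.5. Finally, (A.3) gives
$$\mathbb E\Upsilon_n(g^*)^2\le\mathbb E\mathcal F(d,d)\le C\|d\|^2/n\to0.\qquad∎$$

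### Proving Theorem 3.1

*Proof of* (i). The preliminary sample is independent of the rest. By Lemma A.3, it suffices to treat deterministic $(f_n,\tau_n)$ as in Lemma A.7 and a deterministic admissible starting sequence $b^{(0)}$. We also fix the $z_i$ as above.

Lemmas A.2(i), A.5 and A.6 give $\Pi\mathcal I_n(b^{(0)})\Pi\xrightarrow{P}\mathcal I$. These matrices have rank at most $q-1$, and $\mathcal I$ has rank $q-1$. Hence $\Gamma\xrightarrow{P}\mathcal I^+$.

Let $\rho_n=\|b^{(0)}-\beta\|+n^{-1/4}$, and consider $b\in\mathcal B_n$ with $\|b-\beta\|\le\rho_n$. Since $(\beta+b)^\top(\beta-b)=0$, we have $\beta_0^\top(\beta-b)=o(\|\beta-b\|)$. Lemma A.7(a) holds for every admissible sequence, so it holds uniformly over these $b$. Consequently, uniformly over these $b$,
$$b+\Gamma S_n(b)-\beta=\Gamma\Xi(b)+o_P(1)(\|b-\beta\|+n^{-1/2}).\tag{A.6}$$

For $t\ge1$, at most $Ct^q$ grid points lie within $t/\sqrt n$ of $\beta$. Use Lemma A.5 with $k=q+1$. For $\eta>0$ and $R\ge4$, a union bound over dyadic shells gives
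$$\Pr\big\{\|\Xi(b)\|>\eta\max(\|b-\beta\|,R/\sqrt n)\text{ for some }b\in\mathcal B_n\big\}\le C\eta^{-q-1}R^{-1}.$$
Take $\eta=1/\{16(1+\|\mathcal I^+\|)\}$. Normalization at most doubles the distance to $\beta$, and rounding adds at most $n^{-1/2}$. With probability at least $1-C/R-o(1)$, induction therefore shows that all iterates stay within $\rho_n$ of $\beta$ and satisfy
$$\|b^{(k+1)}-\beta\|\le\tfrac12\max(\|b^{(k)}-\beta\|,R/\sqrt n).$$

On this event, $b^{(k_n)}$ is one of at most $CR^q$ deterministic grid points within $R/\sqrt n$ of $\beta$. Apply Lemma A.7(c) to each of them, and then let $R\to\infty$. Together with (A.6), this gives
$$b^{(k_n)}+\Gamma S_n(b^{(k_n)})=\beta+\mathcal I^+\Xi(b^{(0)})+o_P(n^{-1/2}).$$
The middle term is orthogonal to $\beta_0$ and is $O_P(n^{-1/2})$. Normalization thus changes the right side by $o_P(n^{-1/2})$. Lemma A.7(b) completes the proof, since $\mathcal I^+\mathcal I\mathcal I^+=\mathcal I^+$.

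*Proof of* (ii). Choose smooth functions $m_n$, compactly supported in $(-1,1)$, with $\|m_n\|\le1$ and $\mathbb E\|m_n(T)-m(T)\|^2\to0$. By letting them change slowly, we may assume that their first three derivatives are $O(\log n)$. For fixed $h\perp\beta_0$, put
$$\beta_h=\frac{\beta_0+h/\sqrt n}{\|\beta_0+h/\sqrt n\|},\qquad \kappa_h(t)=t-\frac{m_n(t)^\top h}{\sqrt n},\qquad g_h(t)=g^*\{\kappa_h(t)\}.$$
For large $n$, $\kappa_h$ is a diffeomorphism of $[-1,1]$. It tends to the identity in $C^3$ and is within $O(n^{-1/2})$ of it uniformly. By Lemma A.2(ii), $(\beta_h,g_h)\in\Theta_n$ with probability tending to one.

Let $\mathbb P_h^*$ be the law of the data under $(\beta_h,g_h)$, averaged over $W$. Given the design, $y\sim N(0,V_h)$, where $V_h$ is (2.3) with $(f,\tau)=(\phi,\sigma)$ and
$$u_i=\kappa_h(z_i^\top\beta_h)=T_i+d_i/\sqrt n+O(n^{-1}\log n),\qquad d_i=\{z_i-m_n(T_i)\}^\top h.$$
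By (A.1), $V_h=V_0+n^{-1/2}\dot V_d+O_P(n^{-1}\log n)$ in operator norm. The remainder therefore has Frobenius norm $o_P(1)$.

Let $B=V_0^{-1/2}(V_h-V_0)V_0^{-1/2}$ and $\zeta=V_0^{-1/2}y$. Then $\|B\|=O_P(n^{-1/2})$, and under $\mathbb P_0^*$,
$$\begin{aligned}\log\frac{d\mathbb P_h^*}{d\mathbb P_0^*}&=-\tfrac12\log\det(I+B)+\tfrac12\zeta^\top\{I-(I+B)^{-1}\}\zeta\\&=\tfrac12(\zeta^\top B\zeta-\operatorname{tr}B)-\tfrac14\operatorname{tr}B^2+o_P(1)\\&=\sqrt nS(d)-\tfrac12\mathcal F(d,d)+o_P(1).\end{aligned}$$
Here $S$ and $\mathcal F$ are evaluated at $u_i=T_i$.

For any admissible sequence, Lemma A.4 gives $\|d-a(b_n)h\|^2=o_P(n)$. By (A.3) and Lemmas A.5 and A.6, $\mathcal F(d,d)\xrightarrow{P}h^\top\mathcal Ih$. Since $S(d)$ is linear in $h$, (A.4) shows that $(\mathbb P_h^*)$ is locally asymptotically normal with information $\mathcal I$ on $\beta_0^\perp$. Also $\sqrt n(\beta_h-\beta_0)\to h$.

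Under these two properties, the Hájek–Le Cam theorem [23, Theorem 3.11.5] states that
$$\sup_F\ \liminf_n\ \max_{h\in F}\ \mathbb E_h^*\,l\{\sqrt n(\check\beta-\beta_h)\}\ge\mathbb E\,l\{N(0,\mathcal I^+)\},$$
where $F$ ranges over the finite subsets of $\beta_0^\perp$. Since $l$ is bounded, each expectation on the left is at most the maximal risk over $\Theta_n$ plus $o(1)$. ∎

### Proving Theorem 3.2

*Proof* We first verify (2.5). Every square matrix $B$ satisfies $\det(I+B)=\sum_s\det B_s$, where the $B_s$ are its principal submatrices. With $B=\tilde\sigma^{-2}\Phi^\top\Phi$, this shows that the weights sum to one.

Differentiating the identity gives $\operatorname{adj}(I+B)=\sum_s\operatorname{adj}(B_s)$, where each summand is padded with zeros. Apply both sides to $\tilde\sigma^{-2}\Phi^\top y$. A singular $B_s$ contributes zero, because $\Phi_s\operatorname{adj}(B_s)=0$. Hence the averaged least squares coefficient is
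$$(\Phi^\top\Phi+\tilde\sigma^2I)^{-1}\Phi^\top y=\Phi^\top V^{-1}y,$$
which is (2.5).

Let $g^\circ$ be the curve in (2.5) with $(f,\tau,u_i)=(\phi,\sigma,T_i)$, and put $\mu^\circ(x,z)=x^\top g^\circ(z^\top\beta_0)$. Generate the data from $(\beta_0,g^*)$, and let $\mu$ be the regression function.

Given the data, $\mu-\mu^\circ$ is a centered Gaussian element of $L^2(x,z)$. Its covariance operator is dominated by the prior covariance, whose norm is at most $C/p$. The posterior covariance of $W$ is $Q$, so the trace of this operator is $\mathbb E_T\{\phi(T)^\top\operatorname{tr}_p(Q)\phi(T)\}$. By Lemma A.6, the trace tends to $\mathcal R$ in probability. The conditional variance of $L_n(\mu^\circ)$ is at most twice the norm times the trace. Hence $L_n(\mu^\circ)\xrightarrow{P}\mathcal R$.

For any predictor with finite loss, put $\Delta=\|\check\mu-\mu^\circ\|_{L^2(x,z)}$. The cross term in the expansion of $L_n(\check\mu)$ is conditionally centered normal, with variance at most $C\Delta^2/p$. Therefore
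$$L_n(\check\mu)\ge\mathcal R+\Delta^2/2-o_P(1).\tag{A.7}$$
Since $(\beta_0,g^*)\in\Theta_n$ with probability tending to one, this proves (ii). The argument keeps $\beta$, $\sigma$, $\phi$ and the law of $z$ fixed, so knowledge of them does not help.

For (i), Lemmas A.2(i) and A.3 and Theorem 3.1 give, after a rotation of $\tilde f$,
$$\sup_{z\in\mathcal Z}\|\tilde f(z^\top\hat\beta)-\phi(z^\top\beta_0)\|\xrightarrow{P}0.$$
Replacing $\beta$ by $\beta_0$ in (2.1) changes $y$ by $o_P(\sqrt n)$ and the regression function by $o(1)$ in $L^2$. Moreover, $\|X\|\|y\|/p=O_P(1)$. By (2.5) and (A.1),
$$L_n\{\hat\mu(\hat w)\}=L^\circ(g_n)+o_P(1),$$
where $L^\circ(g)$ is the loss of $\mu^\circ$ under $(\beta_0,g)$.

The same bounds show that
$$\Upsilon_n(g)=\mathbb E\min\{1,|L^\circ(g)^{1/2}-\mathcal R^{1/2}|\}$$
is Lipschitz in $g$. It is rotation invariant, and we have just shown that $\mathbb E\Upsilon_n(g^*)\to0$. Lemma A.2(iii) gives $\Upsilon_n(g_n)\to0$. ∎

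### Proving Theorem 3.3

*Proof* Generate the data from $(\beta_0,g^*)$. By (A.7), it suffices to find $c'>0$ such that, with probability tending to one, (3.3) and $\|\check g\|_{\mathcal G}\le M'$ imply $\Delta\ge c'$. We work on the event $\|X\|+\|y\|\le C\sqrt n$, whose probability tends to one. On this event (2.5) gives $\|g^\circ\|_{\mathcal G}\le C$.

Write $\check{\boldsymbol\mu}$ and $\boldsymbol\mu^\circ$ for the vectors of fitted values. We have $\boldsymbol\mu^\circ=(I-\sigma^2V^{-1})y$ and $(V^{-1})_{ii}=1/v_{(i)}$. Given the design, $n^{-1}\boldsymbol\mu^{\circ\top}(y-\boldsymbol\mu^\circ)$ has variance $O(1/n)$. By Lemma A.6, its conditional mean satisfies
$$\frac{\sigma^2}n\sum_i\Big(1-\frac{\sigma^2}{v_{(i)}}\Big)\xrightarrow{P}\sigma^2\,\mathbb E\Big\{1-\frac{\sigma^2}{v(T)}\Big\}>0.$$
The same expression vanishes for $\check{\boldsymbol\mu}$ by (3.3). Hence there is $c_1>0$ such that, with probability tending to one,
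$$n^{-1/2}\|\check{\boldsymbol\mu}-\boldsymbol\mu^\circ\|\ge c_1.\tag{A.8}$$

It remains to pass from fitted values to the population distance. Let $D(z)=\check g(z^\top\check\beta)-g^\circ(z^\top\beta_0)$, so that $\Delta^2=\mathbb E_z\|D(z)\|^2$. Let $P$ project onto the span of the values of $\check g$ and $g^\circ$ at $k+1$ equally spaced knots, including $\pm1$. Then
$$\sum_i\{x_i^\top PD(z_i)\}^2\le(2k+2)\|X\|^2\sup_{\mathcal Z}\|D\|^2.$$

Let $f$ be either $(I-P)\check g$ or $(I-P)g^\circ$. It vanishes at the knots and has bounded second derivative, so $\sup\|f'\|\le C/k$. For any points $u_i$,
$$x_i^\top f(u_i)=\int_{-1}^1\mathbf 1(t<u_i)\,x_i^\top f'(t)\,dt.$$
By Minkowski's inequality, the vector with these entries has norm at most $C\|X\|/k$. Consequently,
$$n^{-1/2}\|\check{\boldsymbol\mu}-\boldsymbol\mu^\circ\|\le C\sqrt k\,\sup_{\mathcal Z}\|D\|+C/k.$$

Fix $k$ with $C/k\le c_1/2$. Then (A.8) gives $\sup_{\mathcal Z}\|D\|\ge c_2>0$. The map $D$ has a bounded Lipschitz constant. By Condition 2 and compactness, balls of a fixed radius centered in $\mathcal Z$ have probability bounded below. Hence $\Delta\ge c'>0$, and the theorem follows with $c=c'^2/4$. ∎
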